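# Elementary Proofs of Risk Bounds for the Gibbs Posterior with Nonadditive Empirical Risk

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Gibbs posterior can be built from empirical risks that are not sample averages. Li, Jiang and Tanner (2014) proved two theorems about such risks: a nearly optimal rate for the generalized method of moments (GMM), and an oracle inequality for ranking with model selection. We give short proofs of both at full strength, for every inverse temperature. The only concentration inequalities used are those of Hoeffding and Bernstein for independent real variables. For GMM we work at one parameter value at a time, which shows that the original entropy assumption is unnecessary. For ranking we condition on the covariates, which makes the empirical risk linear in the labels, and bound the coefficients by the rearrangement inequality.

## 1 Introduction

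The Gibbs posterior selects a parameter at random, favoring values that fit the data well. Given a prior $\pi$ on $\Theta$ and an empirical risk $R_n$ computed from iid observations $D_1,\dots,D_n$, it is the distribution

$$Q(\mathrm d\theta)=\frac{e^{-\lambda R_n(\theta)}\pi(\mathrm d\theta)}{\int_\Theta e^{-\lambda R_n(\theta')}\pi(\mathrm d\theta')}. \tag{1}$$

We take $\lambda=n\psi$, where the inverse temperature $\psi>0$ is an arbitrary constant. The quantity of interest is the theoretical risk $R(\tilde\theta)$ of a draw $\tilde\theta\sim Q$.

This construction has been studied in information theory (Zhang 2006), econometrics (Chernozhukov and Hong 2003) and statistics (Jiang and Tanner 2008). Li, Jiang and Tanner (2014, hereafter LJT) obtained rates close to $1/n$ for two nonadditive risks. Their general inequalities take a few lines to prove, and reduce the problem to a uniform comparison of $R_n$ with $R$. The difficulty lies in that comparison. For GMM (their Theorem 1) they use Talagrand's inequality, a bracketing maximal inequality and peeling. For ranking (their Theorem 2) they also use Hoeffding's decomposition, a fixed point calculation, and the tail bound for degenerate U-processes of Clémençon, Lugosi and Vayatis (2008). That bound rests in turn on moment and entropy inequalities for Rademacher chaos.

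Shorter arguments have since appeared, but for different statements. The fast ranking rate of Ridgway, Alquier, Chopin and Liang (2014) has leading constant 2. It requires a small $\psi$ and a margin condition that the assumptions of LJT do not imply. Guedj and Robbiano (2018) use a weaker margin condition and obtain rates no faster than $n^{-2/3}$. Syring and Martin (2023) avoid uniform bounds for additive risks when $\psi$ is small enough. We know of no proof of either theorem of LJT other than the original.

This paper contributes the following.

1. We prove the GMM theorem with no uniform deviation bound. One of its five assumptions can therefore be dropped.

2. We prove the ranking theorem, with the same constants, by elementary means. None of the tools listed above is used. The main step is a deterministic inequality for ranks (Lemma 2).

No result of LJT is assumed. The two risks are as follows.

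1. *GMM.* For a moment function $g(D,\theta)\in\Re^p$ with $\theta\in\Re^p$, put $\bar g(\theta)=n^{-1}\sum_i g(D_i,\theta)$ and $\mu(\theta)=\mathrm E\,g(D,\theta)$. Then
$$R_n(\theta)=\|\bar g(\theta)\|^2,\qquad R(\theta)=\|\mu(\theta)\|^2. \tag{2}$$

2. *Ranking.* Here $D=(X,Y)$, with $X\in\Re^p$ and $Y$ binary. The coding of $Y$ does not affect the risk, and we take $Y\in\{0,1\}$. For $b\in\Re^p$,
$$R_n(b)=\frac1{n(n-1)}\sum_{i\ne l}I[(Y_i-Y_l)(X_i-X_l)^\top b<0],\qquad R(b)=\mathrm E\,R_n(b). \tag{3}$$

Section 2 gives an inequality based on pointwise tail probabilities, and Section 3 applies it to (2). Section 4 gives an inequality for model selection, and Section 5 applies it to (3). Section 6 comments on the method. The appendix contains the proofs of both theorems.

## 2 A pointwise inequality for risk convergence

Write $P$ for the law of the data. Write $PQ$ for the joint law of the data and $\tilde\theta$, and also for expectation under it. Almost sure statements refer to any joint realization of these laws over $n$, such as their product.

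**Proposition 1.** *Suppose $R_n\ge0$. Let $B,S\subset\Theta$ with $\pi(B)>0$, and suppose that*

$$P(R_n(\theta)>a)\le\alpha\ \text{ for each }\theta\in B,\qquad P(R_n(\theta)<t)\le\beta\ \text{ for each }\theta\in S.$$

*Then*

$$PQ(\tilde\theta\in S)\le2\alpha+\frac{2e^{\lambda a}}{\pi(B)}\big(e^{-\lambda t}+\beta\big). \tag{4}$$

**Remark 1.** Treating the numerator and denominator of (1) separately, with Fubini's theorem, is standard in posterior asymptotics (Ghosal, Ghosh and van der Vaart 2000, Syring and Martin 2023). What helps here is that $R_n\ge0$. An unusually small value of $R_n(\theta)$ then contributes at most its probability $\beta$ to the expected numerator, however large $\lambda$ is.

**Proof of Proposition 1:**

By Fubini's theorem, $\mathrm E\,\pi\{\theta\in B:R_n(\theta)>a\}\le\alpha\pi(B)$. By Markov's inequality, outside an event of probability at most $2\alpha$, at least half the mass of $B$ has $R_n\le a$. The denominator of (1) is then at least $\frac12\pi(B)e^{-\lambda a}$. For the numerator, $\mathrm E\int_Se^{-\lambda R_n}\mathrm d\pi\le e^{-\lambda t}+\beta$. ■

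## 3 Example: GMM risk without an entropy condition

Let $\Theta_n=\{\theta\in\Re^p:\|\theta\|\le\sqrt p\log n\}$, and let $R_n$ and $R$ be given by (2). The constants in all our assumptions are positive and do not depend on $n$.<sup>1</sup>

**Theorem 1.** *Let $p=o(n^{1/2}/\log n)$, let $\mu(\theta^*)=0$ for some $\theta^*\in\Theta_n$, and assume the following for large $n$.*

*(G1) The prior is carried by $\Theta_n$. It gives mass at least $(hn^{-\zeta})^p$ to every ball of small enough radius $h$ centered in $\Theta_n$.*

*(G2) $\mathrm E[(u^\top g(D,\theta^*))^2]$ and $\mathrm E[(u^\top(g(D,\theta)-g(D,\theta^*)))^2]$ are bounded by a constant, for all unit vectors $u$ and all $\theta\in\Theta_n$.*

*(G3) $|g(D,\theta)|_\infty\le c_g\sqrt{\log n}$ almost surely, for all $\theta\in\Theta_n$.*

*(G4) $\mu$ is continuously differentiable on $\Theta_n$, with $|\partial\mu_j/\partial\theta_k|\le n^\xi$ for all $j,k$.*

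*Then there are constants $C_1,C_2$ such that*

*(i) $PQ\big(R(\tilde\theta)>C_1p\log n/n\big)\le2n^{-2}$ for all large $n$;*

*(ii) $PQR(\tilde\theta)\le C_2p\log n/n$ for all large $n$;*

*(iii) almost surely, $R(\tilde\theta)\le C_1p\log n/n$ for all large $n$.*

**Remark 2.** This is Theorem 1 of LJT without their bracketing entropy condition G5. To show that $\|\bar g(\theta)\|$ is large at a fixed $\theta$, it suffices to project $\bar g(\theta)$ on the nonrandom direction of $\mu(\theta)$. Proposition 1 therefore needs no supremum over parameters or over directions.

## 4 An oracle inequality for model selection

Now let $\theta=(b,m)$, with $1\le m\le p$ and $b$ in a model space $B_m$, and let the prior be $\pi_m\pi(\mathrm db|m)$.

**Proposition 2.** *Suppose $R\ge0$, $0<s_1\le1\le s_2$, $\lambda\kappa\ge1$ and $\pi_m\propto e^{-2\lambda m\kappa}$. Suppose also that*

$$\pi\big(b:R(b)\le R(b_0)+\kappa\,\big|\,m\big)\ge e^{-\lambda m\kappa}\quad\text{for all }m\text{ and }b_0\in B_m. \tag{5}$$

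*Let $A$ be the event that $s_1R(b)-m\kappa\le R_n(b)\le s_2R(b)+m\kappa$ for $\pi$-almost every $(b,m)$. Then, with $a=\inf_m\inf_{b\in B_m}[R(b)+6m\kappa]$,*

$$PQ\big(R(\tilde\theta)>s_2a/s_1\big)\le P(A^c)+e^{-\lambda\kappa}. \tag{6}$$

**Remark 3.** This is the coverage interval argument of LJT (Proposition 3), specialized to the prior that is needed. Our simplification is in the bound on $P(A^c)$.

**Proof of Proposition 2:**

Work on $A$. The normalizing constant of $\pi_m$ cancels in (1), so replace $\pi_m$ by $e^{-2\lambda m\kappa}$. The numerator, integrated over $\{R>s_2a/s_1\}$, is at most

$$e^{-\lambda s_2a}\sum_{m\ge1}e^{-\lambda m\kappa}\le e^{-\lambda s_2a}.$$

By (5), for every $m$ and $b_0\in B_m$ the denominator is at least

$$e^{-\lambda[s_2(R(b_0)+\kappa)+4m\kappa]}\ge e^{\lambda\kappa}e^{-\lambda s_2[R(b_0)+6m\kappa]}.$$

It is therefore at least $e^{\lambda\kappa}e^{-\lambda s_2a}$, and the ratio is at most $e^{-\lambda\kappa}$. ■

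## 5 Example: Ranking risk by rearrangement

Consider the risk (3), and let $(X',Y')$ be an independent copy of $(X,Y)$. The Bayes rule ranks by $\eta(x)=P(Y=1|X=x)$. Denote its risk by $R^*$ and its empirical risk by $R_n^*$.

The space $B_m$ is a union of at most $\binom pm$ submodels $B_{mj}$. Each submodel consists of the $b\in\Theta_n$ with $b_1=\pm1$ whose other coordinates vanish outside a given set of at most $m$ indices. Thus it does not matter whether $b_1$ is counted in the model size.<sup>2</sup>

**Theorem 2.** *Let $p=o(n/(\log n)^3)$, and assume the following for large $n$.*

*(R1) $\pi_m\propto e^{-2\psi m(\log n)^3}$, and this mass is shared equally among the submodels $B_{mj}$.*

*(R2) The prior $\pi(\cdot|m,j)$ is carried by $B_{mj}$. It gives mass at least $(hn^{-\zeta})^m$ to every ball of small enough radius $h$ centered in $B_{mj}$.*

*(R3) For every value $(x,y)$ of $(X,Y)$, the function $b\mapsto P[(y-Y')(x-X')^\top b<0]$ is continuously differentiable on $\{b_1=\pm1\}$. Its partial derivatives are at most $n^\xi$ in absolute value.*

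*(R4) $\eta(X)$ has a density on $[0,1]$ bounded by a constant $\bar f$.*

*For $c>0$ put*

$$a_n(c)=\inf_{m,j}\Big[\inf_{b\in B_{mj}}(R(b)-R^*)+\frac{cm(\log n)^3}{n}\Big].$$

*Then for every $\delta>0$,*

*(i) $PQ\big(R(\tilde\theta)-R^*>(1+\delta)a_n(6)\big)\le2n^{-2}$ for all large $n$;*

*(ii) $PQR(\tilde\theta)\le R^*+(1+\delta)a_n(7)$ for all large $n$;*

*(iii) almost surely, $R(\tilde\theta)-R^*\le(1+\delta)a_n(6)$ for all large $n$.*

**Remark 4.** This is Theorem 2 of LJT. We compare $R_n-R_n^*$ with $R-R^*$ through the conditional mean $L_n$ of $R_n-R_n^*$ given the covariates. If $d_i$ is the difference between the normalized ranks of $X_i$ under $\eta$ and under $b$, then

$$R_n(b)-R_n^*=\frac2n\sum_iY_id_i,\qquad L_n(b)=\frac2n\sum_i\eta(X_i)d_i.$$

Given the covariates, the first sum has independent terms, so its fluctuation is governed by $\sum_id_i^2$. Rearrangement bounds $\sum_id_i^2$ by a multiple of $nL_n(b)+\log n$. Next, $L_n$ is a U-statistic whose kernel lies in $[0,1]$. Such a kernel dominates its own square, so splitting the sample into independent pairs already gives a fast rate. No degenerate U-process appears in either comparison.

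**Remark 5.** Several ingredients are known.

- The rank-sum identity is that of Mann and Whitney (1947). The formula for $R-R^*$ is in Clémençon et al. (2008, Example 1).
- Averaging over pairings is due to Hoeffding (1963).
- Linear orderings were counted by Cover (1967). Agarwal et al. (2005) used such counts to obtain slow rates for ranking.
- Lemma 3 and the symmetrization in Lemma 4 follow the offset method of Liang, Rakhlin and Sridharan (2015) and Zhivotovskiy and Hanneke (2016, Lemmas 4 and 5).
- The triangle and rearrangement inequalities are combined in a similar way in work on seriation (Flammarion, Mao and Rigollet 2019).

What we have not seen elsewhere is the passage through $L_n$, with Lemma 2 taking the place of a variance condition.

## 6 Discussion

We close with two comments on the ranking argument.

1. The interval in Lemma 4 has radius of order $m\log n/n$, compared with $m(\log n)^2/n$ in LJT. The same proof therefore allows $(\log n)^3$ to be replaced by $C\log n$ in both R1 and $a_n(c)$. Here $C$ must be large enough in terms of $\delta,\psi,\xi,\zeta$ and $\bar f$.

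2. The rank-sum identity depends on the labels being binary, as they are in the theorem of LJT. For real-valued labels our argument does not replace the theory of Clémençon et al. (2008).

## Notes

<sup>1</sup> In G1 and R2, the constant $\zeta$ and the range of admissible radii are uniform. LJT use these conditions in the same way, with radii that are polynomially small in $n$.

<sup>2</sup> Two conventions of LJT need comment. First, their proof takes $B_{mj}$ to lie in $\Theta_n$, and we have made this explicit. It cannot be omitted. If $X$ is uniform on $(0,1)^2$ and $\eta(x)=x_2$, the excess risk of $b=(1,t)$ tends to zero like $t^{-2}$, while no $b\in\Theta_n$ with $b_1=\pm1$ does better than order $(\log n)^{-2}$. Second, LJT describe the first covariate as constant. We assume nothing about it, so that case is formally included. It is in fact incompatible with R3 and R4, by Lemma 1 applied to $b=(1,0,\dots,0)$.

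<sup>3</sup> All suprema are of jointly Borel functions over Borel subsets of $\Re^p$, so they are universally measurable.

## Appendix

Throughout, $n$ is large. We use the following classical bounds for independent centered real variables $\omega_1,\dots,\omega_k$ with average $\bar\omega$ (Boucheron, Lugosi and Massart 2013, Chapter 2).

- *Hoeffding.* If each $\omega_i$ lies in an interval of length $\ell$, then $\mathrm Ee^{t\omega_i}\le e^{t^2\ell^2/8}$ for all real $t$, and $P(|\bar\omega|\ge x)\le2e^{-2kx^2/\ell^2}$ for $x>0$.
- *Bernstein.* If $|\omega_i|\le H$ and $\mathrm E\omega_i^2\le\sigma^2$, then $P(|\bar\omega|\ge x)\le2e^{-kx^2/(2\sigma^2+2Hx/3)}$ for $x>0$.

**Proof of Theorem 1:**

By G2 there is a constant $\sigma>0$ such that $\mathrm E[(u^\top g(D,\theta))^2]\le\sigma^2$ for all unit $u$ and all $\theta\in\Theta_n$. In particular $R\le\sigma^2$. Put

$$r^2=p\log n/n,\qquad K=\psi(1+3\sigma)^2+\xi+\zeta+1.$$

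Fix a constant $M\ge3\sigma$ with $M^2\min\{\psi,1/(3\sigma^2)\}\ge K+3$.

By G3, $|u^\top(g(D,\theta)-\mu(\theta))|\le H=2c_g\sqrt{p\log n}$. Since $Hr=2c_gp\log n/\sqrt n\to0$, Bernstein's inequality gives, for each $\theta\in\Theta_n$ and each unit $u$,

$$P\big(|u^\top(\bar g(\theta)-\mu(\theta))|\ge x\big)\le2e^{-nx^2/(3\sigma^2)},\qquad0<x\le Mr. \tag{A.1}$$

Let $B=\{\theta\in\Theta_n:\|\theta-\theta^*\|\le n^{-\xi-1}\}$. By G1, $\pi(B)\ge n^{-p(\xi+\zeta+1)}$. By G4, $\|\mu\|\le pn^\xi n^{-\xi-1}\le r$ on $B$. Applying (A.1) to the $p$ coordinate vectors with $x=3\sigma\sqrt{\log n/n}$ gives $P(\|\bar g(\theta)-\mu(\theta)\|>3\sigma r)\le2pn^{-3}$. So in Proposition 1 we may take

$$a=(1+3\sigma)^2r^2,\qquad\alpha=2pn^{-3}.$$

Let $S=\{\theta\in\Theta_n:\|\mu(\theta)\|>2Mr\}$. For $\theta\in S$ and $u=\mu(\theta)/\|\mu(\theta)\|$, the inequality $\|\bar g(\theta)\|<Mr$ forces $u^\top(\mu(\theta)-\bar g(\theta))>Mr$. By (A.1) we may take

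$$t=M^2r^2,\qquad\beta=2n^{-(K+3)p}.$$

Now $e^{\lambda a}/\pi(B)\le n^{Kp}$ and $e^{-\lambda t}\le n^{-(K+3)p}$. Hence (4) gives

$$PQ\big(R(\tilde\theta)>4M^2r^2\big)\le4pn^{-3}+6n^{-3p}\le2n^{-2}.$$

This is (i) with $C_1=4M^2$. It implies $PQR(\tilde\theta)\le C_1r^2+2\sigma^2n^{-2}$, which gives (ii). The Borel-Cantelli lemma gives (iii). ■

For the rest of the appendix we assume the conditions of Theorem 2. Note that $p\le n$ and $\bar f\ge1$. The loss in (3) does not charge for ties, so we first rule them out.

**Lemma 1.** *If $b_1=\pm1$, then $P((X-X')^\top b=0)=0$.*

**Proof of Lemma 1:**

Let $T=(Y-Y')(X-X')$, so that $R(b)=P(T^\top b<0)$. For a coordinate vector $e_k$ with $k\ge2$,

$$\lim_{t\downarrow0}\,[R(b+te_k)+R(b-te_k)]=2R(b)+P(T^\top b=0,\ T_k\ne0).$$

By R3, $R$ is continuous, so the last probability vanishes. Since $b_1\neq0$, it follows that almost surely $T^\top b=0$ implies $T=0$. By R4, almost surely $X\ne X'$ and $P(Y\ne Y'|X,X')>0$. A tie with positive probability would therefore give $P(T^\top b=0,\,T\ne0)>0$, a contradiction. ■

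Let $F$ be the distribution function of $\eta(X)$. Define vectors $\boldsymbol\eta,U,\rho^*,\rho(b),d(b)\in\Re^n$ by $\eta_i=\eta(X_i)$, $U_i=F(\eta_i)$ and

$$\rho_i^*=\frac{\#\{l:\eta_l<\eta_i\}}{n-1},\qquad\rho_i(b)=\frac{\#\{l:X_l^\top b<X_i^\top b\}}{n-1},\qquad d(b)=\rho^*-\rho(b).$$

By R4 we may assume that the $\eta_i$ are distinct. Call $b$ *untied* if the scores $X_i^\top b$ are distinct. By Lemma 1 and Fubini's theorem, almost surely $\pi$-almost every $b$ is untied.

**Lemma 2.** *For untied $b$,*

$$\|d(b)\|^2\le4\|\rho^*-U\|^2+4\bar f\langle\boldsymbol\eta,d(b)\rangle.$$

**Proof of Lemma 2:**

The vector $\rho=\rho(b)$ is a permutation of $\rho^*$, so the two have the same norm. Hence

$$\|d\|^2\le2\|\rho^*-U\|^2+2\|\rho-U\|^2=4\|\rho^*-U\|^2+4\langle U,d\rangle.$$

By R4, $t\mapsto\bar ft-F(t)$ is nondecreasing, so the entries of $\bar f\boldsymbol\eta-U$ are ordered like those of $\rho^*$. The rearrangement inequality gives $\langle\bar f\boldsymbol\eta-U,\rho^*-\rho\rangle\ge0$, that is, $\langle U,d\rangle\le\bar f\langle\boldsymbol\eta,d\rangle$. ■

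**Lemma 3.** *Fix $z_1,\dots,z_M\in\Re^p$ with $M\le\binom n2$. Let $v(b)\in\Re^k$ depend on $b$ only through the signs, in $\{-,0,+\}$, of the $z_l^\top b$. Let $\omega_1,\dots,\omega_k$ be independent and centered, each lying in an interval of length 2. Then*

$$\mathrm E\sup_{b\in B_m}\exp\big\{|\langle\omega,v(b)\rangle|-\tfrac12\|v(b)\|^2\big\}\le4n^{3m}.$$

**Proof of Lemma 3:**

Let $N(M,m)$ be the largest number of sign vectors of $M$ affine functions on $\Re^m$. The sets on which the first $M-1$ signs are fixed are convex. The last function splits such a set into at most three parts, and splits it only if the set meets the hyperplane on which that function vanishes. Thus

$$N(M,m)\le N(M-1,m)+2N(M-1,m-1).$$

Since $N(0,m)=N(M,0)=1$, induction gives $N(M,m)\le(2M+1)^m\le n^{2m}$.

There are at most $n^m$ submodels and two values of $b_1$, so $v$ takes at most $2n^{3m}$ values on $B_m$. By Hoeffding's bound and $e^{|x|}\le e^x+e^{-x}$, each value contributes at most 2 to the expectation. ■

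Write $\mathcal E=R-R^*$ and $\mathcal E_n=R_n-R_n^*$. If $\eta(x)>\eta(x')$, ranking $x$ below $x'$ raises the conditional probability of a mistake by

$$\eta(x)(1-\eta(x'))-\eta(x')(1-\eta(x))=\eta(x)-\eta(x').$$

Accordingly, define

$$f_b(x,x')=|\eta(x)-\eta(x')|\,I\big[(\eta(x)-\eta(x'))(x-x')^\top b<0\big],\qquad L_n(b)=\frac1{n(n-1)}\sum_{i\ne l}f_b(X_i,X_l).$$

For untied $b$, $L_n(b)$ is the mean of $\mathcal E_n(b)$ over the labels, given the covariates. By Lemma 1, $\mathcal E(b)=\mathrm Ef_b(X,X')\in[0,1]$ for every $b\in B_m$.

**Lemma 4.** *Fix $0<\varepsilon\le1/3$ and put $\Delta_m=18\bar fm\log n/(\varepsilon n)$. With probability at least $1-n^{-2}$, for all $m$ and all untied $b\in B_m$,*

$$\frac{(1-\varepsilon)^2}{1+\varepsilon}\,\mathcal E(b)-3\Delta_m\le\mathcal E_n(b)\le\frac{(1+\varepsilon)^2}{1-\varepsilon}\,\mathcal E(b)+3\Delta_m.$$

**Proof of Lemma 4:**

*Comparing $\mathcal E_n$ with $L_n$.* Let $b$ be untied and let $n_1=\sum_iY_i$. The sum $(n-1)\sum_iY_i\rho_i(b)$ counts the pairs whose higher-scored member has label 1. Of these, $\binom{n_1}2$ have two labels 1. The rest are the correctly ordered pairs among the $n_1(n-n_1)$ pairs with different labels. So $R_n(b)+\frac2n\sum_iY_i\rho_i(b)$ depends only on $n$ and $n_1$, and the Bayes rule gives the same value. Subtracting, and then averaging over the labels,

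$$n\mathcal E_n(b)=2\sum_iY_id_i(b),\qquad nL_n(b)=2\langle\boldsymbol\eta,d(b)\rangle. \tag{A.2}$$

Given $X_i$, the variable $(n-1)\rho_i^*$ is binomial with parameters $n-1$ and $U_i$. Hoeffding's inequality gives $P(|\rho_i^*-U_i|^2>3\log n/n)\le2n^{-4}$. Hence $\|\rho^*-U\|^2\le3\log n$ except with probability at most $2n^{-3}$. Lemma 2 and (A.2) then give, for all untied $b$,

$$\|d(b)\|^2\le12\log n+2\bar fnL_n(b). \tag{A.3}$$

Condition on the covariates. Apply Lemma 3 to the differences $X_i-X_l$, $i<l$, with $\omega_i=2(Y_i-\eta_i)$ and $v(b)=\varepsilon d(b)/\bar f$. By Markov's inequality, except with probability at most $4n^{-3m}$, the exponent in Lemma 3 is at most $6m\log n$ throughout $B_m$. For untied $b\in B_m$ this says

$$n|\mathcal E_n(b)-L_n(b)|=|\langle\omega,d(b)\rangle|\le\frac{\varepsilon}{2\bar f}\|d(b)\|^2+\frac{6\bar fm\log n}{\varepsilon}.$$

Inserting (A.3),

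$$|\mathcal E_n(b)-L_n(b)|\le\varepsilon L_n(b)+\Delta_m. \tag{A.4}$$

*Comparing $L_n$ with $\mathcal E$.* Let $k=\lfloor n/2\rfloor$ and let $X_1',\dots,X_n'$ be an independent copy of the covariates. For $l\le k$ put

$$V_l(b)=f_b(X_{2l-1},X_{2l}),\qquad V_l'(b)=f_b(X_{2l-1}',X_{2l}').$$

The functional

$$\Phi(G,G')=\sup_{b\in B_m}\exp\big\{\varepsilon|G(b)-G'(b)|-\varepsilon^2(G(b)+G'(b))\big\}$$

is convex in the pair of functions $(G,G')$.<sup>3</sup> The function $kL_n$ is the average of $\sum_lV_l$ over all $n!$ orderings of the sample, and $k\mathcal E=\mathrm E\sum_lV_l'$.

Put $v_l=\varepsilon(V_l-V_l')$. Since $V_l,V_l'\in[0,1]$, we have $v_l^2\le\varepsilon^2(V_l+V_l')$. Jensen's inequality followed by this bound gives

$$\mathrm E\,\Phi(kL_n,k\mathcal E)\le\mathrm E\,\Phi\Big(\sum_lV_l,\sum_lV_l'\Big)\le\mathrm E\sup_{b\in B_m}\exp\Big\{\Big|\sum_lv_l(b)\Big|-\tfrac12\|v(b)\|^2\Big\}.$$

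Exchanging the $l$th pair with its copy preserves the joint law and changes the sign of $v_l(b)$ for all $b$. The last expectation is therefore unchanged if the $v_l$ are multiplied by independent uniform signs $\omega_l$. Given both samples, $v(b)$ depends only on the signs of $2k$ linear forms in $b$. So Lemma 3 bounds the expectation by $4n^{3m}$.

By Markov's inequality, $\Phi(kL_n,k\mathcal E)\le n^{6m}$ except with probability at most $4n^{-3m}$. Since $k\ge n/3$, this gives, for all $b\in B_m$,

$$|L_n(b)-\mathcal E(b)|\le\varepsilon\big(L_n(b)+\mathcal E(b)\big)+\Delta_m. \tag{A.5}$$

*Combining the comparisons.* The exceptional events have total probability at most $2n^{-3}+8\sum_{m\ge1}n^{-3m}\le n^{-2}$. Outside them, (A.4) and (A.5) read

$$(1-\varepsilon)L_n-\Delta_m\le\mathcal E_n\le(1+\varepsilon)L_n+\Delta_m,\qquad\frac{(1-\varepsilon)\mathcal E-\Delta_m}{1+\varepsilon}\le L_n\le\frac{(1+\varepsilon)\mathcal E+\Delta_m}{1-\varepsilon}.$$

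Substitute the second pair of bounds into the first, and use $(1+\varepsilon)/(1-\varepsilon)\le2$. ■

**Proof of Theorem 2:**

Subtracting $R_n^*$ from $R_n$ does not change $Q$. We apply Proposition 2 to $\mathcal E_n$ and $\mathcal E$, with

$$\kappa=\frac{(\log n)^3}{n},\qquad s_1=\frac{(1-\varepsilon)^2}{1+\varepsilon},\qquad s_2=\frac{(1+\varepsilon)^2}{1-\varepsilon}.$$

Here $\varepsilon\in(0,1/3]$ is fixed so that $s_2/s_1\le1+\delta$. By R1 the weights $\pi_m$ have the required form, and $a=a_n(6)$.

To check (5), take $b_0\in B_{mj}$. Any $b\in B_{mj}$ within distance $n^{-\xi-2}$ of $b_0$ has the same first coordinate. So R3 gives $|\mathcal E(b)-\mathcal E(b_0)|\le\sqrt p\,n^{-2}\le\kappa$. By R1 and R2, the $\pi(\cdot|m)$-mass of these $b$ is at least

$$n^{-m}n^{-m(\xi+\zeta+2)}\ge e^{-\psi m(\log n)^3}=e^{-\lambda m\kappa}.$$

For large $n$ we have $3\Delta_m\le m\kappa$ for all $m$. Since almost surely $\pi$-almost every $b$ is untied, Lemma 4 gives $P(A^c)\le n^{-2}$. Also $e^{-\lambda\kappa}\le n^{-2}$, so (6) proves (i). Since $\mathcal E\le1$,

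$$PQ\,\mathcal E(\tilde\theta)\le(1+\delta)a_n(6)+2n^{-2}\le(1+\delta)\big(a_n(6)+\kappa\big)\le(1+\delta)a_n(7),$$

which is (ii). The Borel-Cantelli lemma applied to (i) gives (iii). ■
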